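# ON THE TOTAL CONTEXT DEPENDENCE OF SHAPLEY VALUE EXPLANATIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Shapley context variance flags the features and coalitions whose effects are poorly described by an average. We ask how many coalitions a single model can cause it to flag. For games with values in $[0,1]$ and interaction order at most $d$, we give an explicit bound for every coalition size and every threshold. The bound does not depend on the number of features, and it is asymptotically exact in $d$, including its constant. We also determine how large the context variances can be in total. The worst case is $(\pi/2-o(1))d$ for single features, $(2+o(1))d^2\ln d$ for pairs, and $(d/k)^{2k-2}$, up to a factor $e^{O(k)}$, for coalitions of size $3\le k<d$. The upper bounds follow from a sharp inequality for interactions of every order under biased contexts. The matching games read the density of their context and imitate the largest parity that this density permits. As a consequence, bounded sums of decision trees can carry strictly more context variance than averages of bounded trees of the same depth.

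## 1 INTRODUCTION

A Shapley value is the mean of a feature's marginal effect over random contexts, and a maximal-order Shapley-Taylor interaction is the corresponding mean for a coalition (Shapley, 1953; Sundararajan et al., 2020). The spread around this mean was studied for single players by Kargin (2005). Anonymous (2026) defines it for all coalitions under the name *Shapley context variance*, and suggests exploring interactions by extending only the coalitions on which it is large. This saves work only if few coalitions can have large variance at once. That work does not bound their number.

Two small games show what is at stake. The parity of $d$ features has interaction order $d$. For even $d$, each feature has context variance one, so the total is $d$. If contexts were uniformly random subsets, Parseval's identity would show that no $[0,1]$-valued game of order $d$ has a larger total. Shapley contexts, however, are often nearly empty or nearly full. Consider the three-player game that equals one unless no player or every player is present. Its order is two, yet all three players have a unit effect in the empty context. Sparse contexts thus allow more features to be active than the order suggests.

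> *How much context variance can one bounded model contain, and how many of its Shapley summaries can be unrepresentative at the same time?*

The closest earlier results concern influences of bounded polynomials. When each player is present with probability $q$, Parseval's identity bounds the sum of mean squared marginal effects by $d/(4q(1-q))$ (O'Donnell, 2014). This is not integrable over $q$. Filmus et al. (2016) prove a bound of $d^2$ that holds at every context, and Girish et al. (2026) use an $O(d^2)$ bound for arbitrary input distributions. Combining these estimates gives a total of $O(d\log d)$ for single features. Aaronson et al. (2021) bound spectral sensitivity by degree, and extend the argument to bounded approximating polynomials. Testing their inequality on the square root of a biased product measure gives the case $k=1$ of our Equation (4) for Boolean games. We credit the first-order upper bound and its operator viewpoint to them. Our contributions are the inequality at all higher orders and the constructions showing that it is sharp, including at first order.

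A second line of work studies polynomial approximation of symmetric functions. The degree needed for a function supported on small sets is known up to constant factors (Paturi, 1992; Sherstov, 2020). Our question requires the leading constant, and it requires one game to be extremal at many values of $q$ simultaneously. The constant we obtain corresponds to the threshold in Rakhmanov's (2007) work on polynomials bounded at equally spaced points.

We first determine the largest interaction energy available at a fixed inclusion probability $q$. It is asymptotically that of a parity of $d/(2\sqrt{q(1-q)})$ players. We then show that the optimal games for different $q$ can be merged at a negligible cost in order. This gives the worst-case number of flagged coalitions and the worst-case total variance. Finally, we apply the results to tree ensembles and to variance-guided exploration.

## 2 CONTEXT VARIANCE IN BOUNDED GAMES

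This section recalls the quantities of Anonymous (2026) and defines the two aggregates that we study.

### 2.1 Interaction Effects and Interaction Order

Let $v:2^N\to\mathbb R$ be a game on $n$ players. For a coalition $C$ and a context $T\subseteq N\setminus C$, the interaction effect is

$$\Delta_Cv(T)=\sum_{U\subseteq C}(-1)^{|C|-|U|}v(T\cup U).$$

The game has *order at most $d$* if its Harsanyi dividends $\alpha_C=\Delta_Cv(\emptyset)$ vanish for $|C|>d$ (Grabisch, 1997). Equivalently, it is a polynomial of degree at most $d$ in the membership indicators. For an integer $d\ge1$, let $\mathcal G_d$ be the class of games of order at most $d$ with values in $[0,1]$, on any finite player set. Other bounded ranges follow by rescaling.

### 2.2 Aggregate Context Variance

For $|C|=k\ge1$, the Shapley context distribution is $p_C(T)=\frac kn\binom{n-1}{|T|}^{-1}$. The context variance and the interaction energy are

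$$\sigma_C^2=\operatorname{Var}_{T\sim p_C}[\Delta_Cv(T)],\qquad \mathcal E_C=\mathbb E_{T\sim p_C}[\Delta_Cv(T)^2].\tag{1}$$

To sample from $p_C$, one may draw $q$ with density $b_k(q)=k(1-q)^{k-1}$ and then include each player outside $C$ independently with probability $q$ (Anonymous, 2026, Appendix C.1). We write $\mathbb E_q$, $\operatorname{Var}_q$ and $\operatorname{sd}_q$ for the mean, variance and standard deviation given $q$. The law of total variance gives

$$\int_0^1b_k(q)\operatorname{Var}_q[\Delta_Cv]\,dq\ \le\ \sigma_C^2\ \le\ \mathcal E_C=\int_0^1b_k(q)\,\mathbb E_q[(\Delta_Cv)^2]\,dq.\tag{2}$$

A $[0,1]$-valued game satisfies $|\Delta_Cv|\le2^{k-1}$, so $\sigma_C^2\le4^{k-1}$. The number of flagged coalitions and the total context variance are

$$W_k(v,\tau)=\#\{C:|C|=k,\ \sigma_C^2\ge\tau\},\qquad V_k(v)=\sum_{|C|=k}\sigma_C^2.\tag{3}$$

## 3 INTERACTION ENERGY AT A FIXED INCLUSION PROBABILITY

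Equation (2) suggests treating each $q$ separately. Put

$$s(q)=2\sqrt{q(1-q)},\qquad G_k(q)=\sum_{|C|=k}\mathbb E_q[(\Delta_Cv)^2].$$

### 3.1 An Upper Bound at Every Order

**Theorem 3.1** (Conditional interaction energy)**.** *For every $v\in\mathcal G_d$, $k\ge1$ and $q\in(0,1)$,*

$$G_k(q)\le\frac{4^{k-1}}{k!}\left(\frac d{s(q)}\right)^k.\tag{4}$$

*In addition, uniformly in $q$,*

$$G_k(q)\le\frac14\left(\frac{ed}k\right)^{2k}.\tag{5}$$

Parseval's identity gives $4^{k-1}\binom dk s(q)^{-2k}$. Equation (4) uses the boundedness of the game to halve the exponent of $s(q)$. We need Equation (5) only for very small $q$. The proof is in Appendices A.1 and A.2.

### 3.2 Games That Attain the Bound

A parity of $m$ players has $G_k(q)=4^{k-1}\binom mk$. Equation (4) would therefore be sharp if order $m\,s(q)$ sufficed to imitate this parity on contexts of density $q$. This is asymptotically the case.

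**Proposition 3.2** (Low-order imitation of parity)**.** *For every $k\ge1$ and $\eta\in(0,1)$ there is $a_0$ with the following property. If $q_*\in(0,1/2]$ and $mq_*\ge a_0$, then some game $g:2^{[m]}\to[-1,1]$ of order at most $(1+2\eta)\,m\,s(q_*)$ satisfies*

$$\operatorname{sd}_q[\Delta_Cg]\ge(1-\eta)2^k\qquad\text{for all }|C|=k\text{ and }q\in[a_0/m,\,q_*].\tag{6}$$

The reflected game $S\mapsto g([m]\setminus S)$ has the same property with $1-q$ in place of $q$. Taking $v=(1+g)/2$ and $m=\lfloor d/((1+2\eta)s(q))\rfloor$ shows that Equation (4) is asymptotically exact as $d\to\infty$, for every fixed $k$ and $q$. The proof is in Appendix A.3.

## 4 THE LIMITS OF CONTEXT DEPENDENCE

The optimal game in Section 3 depends on $q$, while context variance averages over $q$ for one game. It is thus not evident that integrating Equation (4) gives a sharp bound. However, a game can estimate $q$ from the fraction of a separate group of players that is present, and then apply the construction suited to that estimate. Appendix B.1 shows that this selection is possible with a polynomial of low degree.

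### 4.1 The Number of Flagged Coalitions

For $\rho\ge0$, define

$$\Psi_k(\rho)=4^{k-1}\int_0^1b_k(q)\min\left\{1,\frac\rho{s(q)}\right\}^kdq.\tag{7}$$

This function is continuous. It increases strictly from $0$ to $4^{k-1}$ on $[0,1]$ and is constant afterwards. For $0<\tau<4^{k-1}$, let $\rho_k(\tau)$ be the solution of $\Psi_k(\rho)=\tau$.

**Theorem 4.1** (Number of high-variance coalitions)**.** *For every $v\in\mathcal G_d$, $k\ge1$ and $0<\tau<4^{k-1}$,*

$$W_k(v,\tau)\le\frac1{k!}\left(\frac d{\rho_k(\tau)}\right)^k.\tag{8}$$

*For every such $k$ and $\tau$, the constant is optimal:*

$$\lim_{d\to\infty}\ \sup_{v\in\mathcal G_d}\frac{W_k(v,\tau)}{d^k}=\frac1{k!\,\rho_k(\tau)^k}.\tag{9}$$

Thus no game in $\mathcal G_d$ has many more flagged coalitions than a set of $d/\rho_k(\tau)$ players has $k$-subsets. For features and pairs, the substitution $q=\sin^2(\theta/2)$ gives, for $0<\rho\le1$,

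$$\Psi_1(\rho)=1-\sqrt{1-\rho^2}+\rho\arccos\rho,\qquad
\Psi_2(\rho)=4\left(1-\sqrt{1-\rho^2}+\rho^2\ln\frac{1+\sqrt{1-\rho^2}}\rho\right).\tag{10}$$

As $\tau\to0$, the right side of Equation (8) is asymptotic to $\pi d/(2\tau)$ for features and to $d^2\ln(1/\tau)/\tau$ for pairs. For fixed $k\ge3$ it has order $d^k\tau^{-k/2}$. The same argument with Parseval's bound gives only $d^k\tau^{-k}$ for $k\ge2$.

### 4.2 Total Context Variance

Coalitions below any fixed threshold may still carry substantial variance together. Let $B_k(d)=\sup_{v\in\mathcal G_d}V_k(v)$. For $k\ge d$ the effects $\Delta_Cv$ are constant, so $B_k(d)=0$.

**Theorem 4.2** (Total context variance)**.**

*(a) Every $v\in\mathcal G_d$ on $n\ge d$ players satisfies*

$$\sum_{i\in N}\sigma_i^2\ \le\ n-\sqrt{n^2-d^2}+d\arccos\frac dn\ \le\ \frac\pi2\,d.\tag{11}$$

*The first bound is asymptotically attained as $d\to\infty$ with $n=\lfloor d/\rho\rfloor$, for every fixed $\rho\in(0,1]$. Moreover, $B_1(d)=(\pi/2-o(1))d$.*

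*(b) For all $d$, $B_2(d)\le2d^2(1+\ln d)$. Moreover, $B_2(d)=(2+o(1))d^2\ln d$.*

*(c) For $3\le k<d$,*

$$\frac k{4(k+1)(k+2)}\left\lfloor\frac d{k+1}\right\rfloor^{2k-2}\le B_k(d)\le\frac{k^2}{k-2}\left(\frac{ed}k\right)^{2k-2}.\tag{12}$$

The three cases reflect the integrability of $q^{-k/2}$ at zero. For features, the worst case draws on contexts of all densities. For pairs, each scale of $q$ between $d^{-2}$ and $1$ contributes equally. For larger coalitions, contexts of density about $d^{-2}$ suffice to attain the rate. The upper bounds in both theorems also hold with $\mathcal E_C$ in place of $\sigma_C^2$. Appendix B contains the proofs.

## 5 CONSEQUENCES FOR MODEL EXPLANATIONS

We apply these results to the tree models and the exploration rule considered by Anonymous (2026).

### 5.1 Sums and Averages of Trees

Suppose a model is a sum of decision trees of depth at most $d$, and its output lies in $[0,1]$. Its interventional games then belong to $\mathcal G_d$. Conversely, every $v\in\mathcal G_d$ arises in this way. It suffices to explain the model $z\mapsto\sum_C\alpha_C\prod_{i\in C}\mathbf 1\{z_i>1/2\}$ at the all-ones input against the all-zeros background. Section 4 therefore describes the worst case for the model class used in gradient boosting. Averages of bounded trees, as in random forests, obey a smaller bound.

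**Proposition 5.1** (Averages of bounded trees)**.** *Let $v$ be an interventional game of an average of decision trees of depth at most $d$ with leaf values in $[0,1]$. Then $V_k(v)\le4^{k-1}\binom dk$ for all $k\ge1$.*

For fixed $k$, the parity of $d$ features attains this bound asymptotically. Hence the worst case for sums exceeds that for averages by an asymptotic factor of $\pi/2$ for features and $\ln d$ for pairs. For $k\ge3$, the factor has order $d^{k-2}$. Table 1 compares the numbers of flagged coalitions.

**Table 1:** Upper bounds on the number of flagged coalitions, computed from Equation (10) and rounded. The bounds for sums are asymptotically attained. The bounds for averages are $4^{k-1}d^k/(k!\,\tau)$.

| Size $k$ | Threshold $\tau$ | Bounded sums of trees | Averages of bounded trees |
|---|---|---|---|
| 1 | 0.658 | $2d$ | $1.52d$ |
| 1 | 0.152 | $10d$ | $6.58d$ |
| 2 | 1.853 | $2d^2$ | $1.08d^2$ |
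| 2 | 0.140 | $50d^2$ | $14.3d^2$ |

### 5.2 Variance-Guided Exploration

**Size of the search.** Consider the procedure that inspects all single features, and inspects the one-player extensions of an inspected $k$-coalition whenever $k<K$ and its variance is at least $\tau_k$. By Theorem 4.1, it inspects at most

$$n\left(1+\sum_{k=1}^{K-1}\frac{d^k}{k!\,\rho_k(\tau_k)^k}\right)$$

coalitions. This is linear in $n$, whereas exhaustive inspection through a fixed size $K$ grows as $n^K$.

**Approximately low-order models.** If $v$ is uniformly within $\varepsilon$ of a game in $\mathcal G_d$, the two values of $\sigma_C$ differ by at most $2^k\varepsilon$. For $2^k\varepsilon<\sqrt\tau$, Equation (8) then holds with $(\sqrt\tau-2^k\varepsilon)^2$ in place of $\tau$ on its right side.

## 6 CONCLUSION

Bounded output and bounded interaction order limit how many Shapley summaries can depend strongly on context, whatever the number of features. We found the asymptotically exact limit for every coalition size and threshold, and the exact leading terms of the total variance for features and pairs.

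The leading constant of $B_k(d)$ for $k\ge3$ remains undetermined. Our extremal games are real-valued, so the sharp constants for $\{0,1\}$-valued games may be smaller. The matching constants are also asymptotic in $d$, and we make no claim that trained models approach them.

## A PROOFS FOR A FIXED INCLUSION PROBABILITY

### A.1 The Biased Spectrum of a Bounded Game

Fix $v\in\mathcal G_d$ and $q\in(0,1)$. Put $f=2v-1$, $s=s(q)$ and $\Lambda=ds$. Let $x_j$ be the membership indicators. Under independent Bernoulli($q$) sampling, the functions

$$\chi_R=\prod_{j\in R}\frac{x_j-q}{\sqrt{q(1-q)}},\qquad R\subseteq N,$$

form an orthonormal basis. Write $f=\sum_R\hat f(R)\chi_R$ and $\omega_r=\sum_{|R|=r}\hat f(R)^2$, so that $\sum_r\omega_r\le1$. For $|C|=k$ we have $\Delta_Cf=(2/s)^k\sum_{R\supseteq C}\hat f(R)\chi_{R\setminus C}$. Therefore

$$G_k(q)=\frac{4^{k-1}}{k!\,s^{2k}}M_k,\qquad M_k:=\sum_r r(r-1)\cdots(r-k+1)\,\omega_r.\tag{13}$$

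We use two classical facts. If $p$ is a complex trigonometric polynomial of degree at most $d$ with $|p|\le1$ on the real line, then

$$|p'(0)|\le d,\qquad |p(\mathrm iu)|\le e^{du}\quad(u\ge0).\tag{14}$$

The first is Bernstein's inequality. The second is the maximum principle for $e^{\mathrm idw}p(w)$, viewed as a polynomial in $e^{\mathrm iw}$. Applying them to $\langle\xi,p(w)\zeta\rangle$ for unit vectors $\xi,\zeta$ extends both to matrix-valued $p$ in the operator norm.

The next proof controls a spectral tail by conjugating with an exponential weight. This device is familiar from the study of local Hamiltonians (Arad et al., 2016).

**Lemma A.1** (Spectral moments)**.** *For all $t\ge0$,*

$$\sum_re^{2tr}\omega_r\le e^{2\Lambda\sinh t},\qquad\text{and}\qquad\sum_rr^2\omega_r\le\Lambda^2.\tag{15}$$

*Proof sketch.*

1. Substitute a $2\times2$ matrix for each variable of $f$. Hermitian involutions give operators of norm at most one.
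2. Express the exponential weighting of the spectrum as one such substitution, by a non-Hermitian matrix.
3. Reach that matrix by continuing a circle of Hermitian involutions to an imaginary angle.

*Proof.* Put $y_j=2x_j-1$ and write $f=\sum_{|U|\le d}a_U\prod_{j\in U}y_j$. For a complex $2\times2$ matrix $A$, define

$$F[A]=\sum_{|U|\le d}a_U\prod_{j\in U}A_j,$$

where $A_j$ acts as $A$ on the $j$-th factor of $(\mathbb C^2)^{\otimes n}$. If $A$ is Hermitian and $A^2=I$, the $A_j$ have a common orthonormal eigenbasis with eigenvalues $\pm1$. In this basis $F[A]$ is diagonal and its entries are values of $f$. Hence $\|F[A]\|\le1$.

Identify the $j$-th factor with functions of $x_j$, using the orthonormal basis $(1,\chi_j)$. With $\kappa=1-2q$, multiplication by $y_j$ has the matrix

$$Z=\begin{pmatrix}-\kappa&s\\s&\kappa\end{pmatrix},\qquad\kappa^2+s^2=1.$$

Thus $f=F[Z]\mathbf 1$, where the constant function $\mathbf 1$ is a unit vector. Let $D_t=\operatorname{diag}(1,e^t)$. Since $D_t^{\otimes n}$ fixes $\mathbf 1$,

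$$\sum_Re^{t|R|}\hat f(R)\chi_R=D_t^{\otimes n}f=F[D_tZD_t^{-1}]\mathbf 1.\tag{16}$$

Define $u\ge0$ by $\sinh u=s\sinh t$. Then $\kappa^2+s^2\cosh^2t=\cosh^2u$, and

$$D_tZD_t^{-1}=(\cosh u)P_t+\mathrm i(\sinh u)\Gamma,$$

where

$$P_t=\frac1{\cosh u}\begin{pmatrix}-\kappa&s\cosh t\\s\cosh t&\kappa\end{pmatrix},\qquad\Gamma=\begin{pmatrix}0&\mathrm i\\-\mathrm i&0\end{pmatrix}.$$

The matrices $P_t$ and $\Gamma$ are Hermitian, square to $I$, and anticommute. So $(\cos w)P_t+(\sin w)\Gamma$ is a Hermitian involution for every real $w$. It follows that

$$p_t(w)=F[(\cos w)P_t+(\sin w)\Gamma]$$

is a trigonometric polynomial of degree at most $d$ with norm at most one on the real line. The vector in Equation (16) is $p_t(\mathrm iu)\mathbf 1$. By Equation (14), its norm is at most $e^{du}\le e^{d\sinh u}=e^{\Lambda\sinh t}$. Squaring gives the first claim.

For the second claim, differentiate Equation (16) at $t=0$. The derivative of $D_tZD_t^{-1}$ there is $\mathrm is\Gamma$. The map $F$ is polynomial in the matrix entries, so its differential is complex-linear. Since $P_0=Z$, we obtain

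$$\sum_R|R|\hat f(R)\chi_R=\mathrm is\,p_0'(0)\mathbf 1.$$

By Equation (14), this vector has norm at most $sd=\Lambda$. □

### A.2 Proof of Theorem 3.1

*Proof.* We begin with Equation (5). For $z>0$, choose $t$ with $e^{2t}=1+z$. Then $2\sinh t=z/\sqrt{1+z}\le\sqrt z$. Since $\binom rkz^k\le(1+z)^r$, Lemma A.1 gives $M_k/k!\le z^{-k}e^{\Lambda\sqrt z}$. The choice $z=(2k/\Lambda)^2$ yields

$$M_k\le k!\left(\frac{e\Lambda}{2k}\right)^{2k}.\tag{17}$$

Substituting in Equation (13) proves Equation (5).

By Equation (13), Equation (4) is equivalent to $M_k\le\Lambda^k$. For $k=1$, this follows from the second part of Lemma A.1 and the Cauchy-Schwarz inequality. Let $k\ge2$. If $\Lambda<k/4$, then Equation (17) and $k!\le k^k$ give

$$M_k\le\Lambda^k\left(\frac{e^2\Lambda}{4k}\right)^k\le\Lambda^k.$$

If $\Lambda\ge k/4$, put $t=k/(2\Lambda)\le2$. For $r\ge k$, the arithmetic-geometric mean inequality and $x\le e^{x-1}$ give

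$$r(r-1)\cdots(r-k+1)\le\left(r-\frac{k-1}2\right)^k\le\Lambda^ke^{2tr-(k-1)t-k}.$$

The terms of $M_k$ with $r<k$ vanish. Summing against $\omega_r$ and using Lemma A.1,

$$M_k\le\Lambda^k\exp\left(k\,\frac{\sinh t-t}t-(k-1)t\right).$$

The function $(\sinh t-t)/t^2$ is increasing, and its value at $t=2$ is less than $1/2$. The exponent is therefore at most $kt/2-(k-1)t\le0$. □

### A.3 Proof of Proposition 3.2

*Proof sketch.*

1. Cut off the parity sequence slightly above the expected context size.
2. Use the difference equation of the discrete Chebyshev polynomials to show that its high-degree part is small.
3. Remove that part and compare the resulting interaction effects with those of parity.

*Proof.* Let $a=mq_*$, so that $a_0\le a\le m/2$. We take $a_0$ large enough that $\eta a_0>k+3$. On $\{0,\dots,m\}$, with the counting measure, define

$$h(j)=(-1)^j\,\mathbf 1\{j\le(1+\eta)a\}.$$

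Put $w_j=(j+1)(m-j)$, so that $w_{-1}=w_m=0$, and let

$$(Hy)(j)=w_j\bigl(y(j)-y(j+1)\bigr)+w_{j-1}\bigl(y(j)-y(j-1)\bigr).$$

This is the Laplacian of a weighted path, so it is symmetric. Expanding shows that it maps $j^\ell$ to $\ell(\ell+1)j^\ell$ plus terms of lower degree. Hence the orthogonal polynomial of degree $\ell$ on $\{0,\dots,m\}$ is an eigenvector with eigenvalue $\ell(\ell+1)$.

Suppose that $y(j)=0$ for all $j>b$, where $b\ge a$. Then $Hy$ vanishes beyond $b+1$, and only the edges $\{j,j+1\}$ with $j\le b$ contribute to it. Each of these edges has weight at most $(b+2)(m-a)$. This is immediate for $j\ge a$. For $j<a$ it follows from

$$w_j=j(m-j)+(m-j)\le a(m-a)+2(m-a).$$

The norm of a path Laplacian is at most four times its largest weight, so

$$\|Hy\|_2\le4(b+2)(m-a)\|y\|_2.\tag{18}$$

Set $p=\lfloor\eta a\rfloor-2$ and $d'=(1+2\eta)\,m\,s(q_*)$. The vectors $h,Hh,\dots,H^{p-1}h$ all vanish beyond $b=(1+\eta)a+p$, and $b+2\le(1+2\eta)a$. Since $4a(m-a)=m^2s(q_*)^2$, Equation (18) gives

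$$\|H^ph\|_2\le\left(\frac{d'^2}{1+2\eta}\right)^p\|h\|_2.$$

Let $\tilde h$ be the orthogonal projection of $h$ onto polynomials of degree at most $d'$. The discarded eigenvalues exceed $d'^2$, so

$$\|h-\tilde h\|_\infty\le\|h-\tilde h\|_2\le d'^{-2p}\|H^ph\|_2\le(1+2\eta)^{-p}\sqrt{2a+1}=:\gamma.$$

Define $g(S)=\tilde h(|S|)/(1+\gamma)$. This game has order at most $d'$, takes values in $[-1,1]$, and satisfies $|g(S)-h(|S|)|\le2\gamma$.

Now fix $|C|=k$ and $q\in[a_0/m,q_*]$. The mean and variance of $|T|$ are at most $a$. By Chebyshev's inequality, $|T|+k\le(1+\eta)a$ except with probability at most $a/(\eta a-k)^2$. On this event,

$$\bigl|\Delta_Cg(T)-(-2)^k(-1)^{|T|}\bigr|\le2^{k+1}\gamma,$$

and the left side never exceeds $2^{k+1}$. Also,

$$0\le\mathbb E_q[(-1)^{|T|}]=(1-2q)^{m-k}\le e^{k-2a_0}.$$

The triangle inequality for standard deviations now gives

$$2^{-k}\operatorname{sd}_q[\Delta_Cg]\ge1-e^{k-2a_0}-2\gamma-\frac{2\sqrt a}{\eta a-k}.$$

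As $a_0\to\infty$, the three error terms tend to zero uniformly over $a\ge a_0$. Choosing $a_0$ large proves Equation (6). □

## B PROOFS FOR SHAPLEY CONTEXT VARIANCE

Throughout this appendix we write $q=\sin^2(\theta/2)$ with $\theta\in[0,\pi]$, so that $s(q)=\sin\theta$. Let $\beta_k$ be the law of $\theta$ when $q$ has density $b_k$.

### B.1 Merging Games Across Inclusion Probabilities

Given $\delta>0$, the *core* of an interval $I$ is $I^\circ=\{\theta:[\theta-2\delta,\theta+2\delta]\subseteq I\}$.

**Lemma B.1** (Merging)**.** *Let $I_1,\dots,I_J\subseteq[0,\pi]$ be intervals with disjoint interiors, and let $g_1,\dots,g_J:2^X\to[-1,1]$ have order at most $d'$. Let $\eta,\delta\in(0,1)$, and let $Y$ be disjoint from $X$ with $|Y|\ge\pi^4/(\eta^2\delta^4)$. Then some $f:2^{X\cup Y}\to[-1,1]$ of order at most $d'+\lceil\pi/(\eta\delta)\rceil$ satisfies*

$$\operatorname{sd}_q[\Delta_Cf]\ge\operatorname{sd}_q[\Delta_Cg_j]-2^{k+2}\eta$$

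*whenever $C\subseteq X$, $|C|=k$ and $\theta\in I_j^\circ$.*

*Proof.* Let $L=\lceil\pi/(\eta\delta)\rceil$. The Fejér kernel

$$\Phi(t)=\frac1{2\pi(L+1)}\,\frac{\sin^2((L+1)t/2)}{\sin^2(t/2)}$$

is a trigonometric polynomial of degree $L$ and a probability density on $[-\pi,\pi]$. It is at most $\pi/(2(L+1)t^2)$ there, so its mass outside $[-\delta,\delta]$ is at most $\eta$. Define

$$P_j(\psi)=\int_{I_j\cup(-I_j)}\Phi(\psi-t)\,dt.$$

These functions are nonnegative and sum to at most one. Each is even, and is therefore a polynomial of degree at most $L$ in $\sin^2(\psi/2)$.

For $S\subseteq X\cup Y$, define $\hat\theta\in[0,\pi]$ by $\sin^2(\hat\theta/2)=|S\cap Y|/|Y|$, and set

$$f(S)=\sum_jP_j(\hat\theta)\,g_j(S\cap X).$$

This game has the required range and order. It satisfies $|f-g_j|\le2(1-P_j(\hat\theta))$. Adding players of $X$ does not change $\hat\theta$, so

$$|\Delta_Cf-\Delta_Cg_j|\le2^{k+1}(1-P_j(\hat\theta)).\tag{19}$$

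Let $\theta\in I_j^\circ$. If $|\hat\theta-\theta|\le\delta$, then $1-P_j(\hat\theta)\le\eta$. Otherwise,

$$\left|\frac{|S\cap Y|}{|Y|}-q\right|=\sin\frac{\hat\theta+\theta}2\,\left|\sin\frac{\hat\theta-\theta}2\right|\ge\sin^2\frac\delta2\ge\frac{\delta^2}{\pi^2}.$$

By Chebyshev's inequality, this has probability at most $\pi^4/(4|Y|\delta^4)\le\eta^2/4$. Thus $1-P_j(\hat\theta)$ has $L^2$ norm at most $2\eta$. Equation (19) and the triangle inequality finish the proof. □

We apply the lemma with $\eta<1/5$ and with games $g_j$ from Proposition 3.2, each defined on a subset of $X$ and ignoring the other players. Whenever $\theta\in I_j^\circ$ and Equation (6) holds for $g_j$ and $C$, the game $v=(1+f)/2$ satisfies

$$\operatorname{Var}_q[\Delta_Cv]\ge4^{k-1}(1-5\eta)^2.\tag{20}$$

The next construction shares this variance evenly among coalitions.

**Lemma B.2** (Even allocation)**.** *Fix $k\ge1$, $\rho\in(0,1]$ and $\varepsilon>0$. For all large $d$, there are a game $v\in\mathcal G_d$ on $n=\lfloor d/\rho\rfloor$ players and a set $X$ of $n-O(1)$ players such that $\sigma_C^2\ge\Psi_k(\rho)-\varepsilon$ for every $k$-subset $C$ of $X$.*

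*Proof.* Fix $\eta\in(0,1/5)$ and let $K=\lceil1/\eta\rceil$. Partition $[\eta,\pi-\eta]$ into finitely many intervals $I$ of length at most $\eta$, with $\pi/2$ as an endpoint. Put

$$s_I=\sup_{\theta\in I}\sin\theta,\qquad\ell_I=\left\lfloor K\min\left\{1,\frac\rho{(1+3\eta)s_I}\right\}\right\rfloor.$$

Discard the intervals with $\ell_I<k$. Cut each remaining $I$ into $\binom K{\ell_I}$ subintervals of equal $\beta_k$-mass, labelled by the $\ell_I$-subsets of $[K]$. Choose $\delta\in(0,1)$ so small that replacing all subintervals by their cores loses mass at most $\eta$. Let $y=\lceil\pi^4/(\eta^2\delta^4)\rceil$. None of these choices depends on $d$.

Form $X$ from $K$ disjoint blocks of $\lfloor(n-y)/K\rfloor$ players, and let $Y$ consist of the remaining players. For a subinterval of $I$, the blocks named by its label contain

$$m\le\frac{n\ell_I}K\le\frac d{(1+3\eta)s_I}$$

players. Apply Proposition 3.2 to these players, with $q_*\le1/2$ determined by $s(q_*)=s_I$. Use the reflected game if $I\subseteq[\pi/2,\pi]$. On $I$ we have $\sin^2(\eta/2)\le\min\{q,1-q\}\le q_*$, and $m\to\infty$ with $d$. Hence Equation (6) holds throughout $I$ for large $d$.

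Merge these games by Lemma B.1. The result has order at most $\frac{1+2\eta}{1+3\eta}d+O(1)$, which is at most $d$ for large $d$.

A $k$-subset $C$ of $X$ meets at most $k$ blocks. The fraction of labels in $I$ that name all of them is at least $((\ell_I-k)/K)^k$. Equations (2) and (20) give

$$\sigma_C^2\ge4^{k-1}(1-5\eta)^2\left(\sum_I\beta_k(I)\left(\frac{\max\{\ell_I-k,0\}}K\right)^k-\eta\right).$$

The sum is the integral of a step function with values in $[0,1]$. As $\eta\to0$, this function converges pointwise on $(0,\pi)$ to $\min\{1,\rho/\sin\theta\}^k$. By bounded convergence, the right side tends to $\Psi_k(\rho)$. It remains to fix $\eta$ small enough. □

### B.2 Proof of Theorem 4.1

*Proof.* Let $\mathcal F$ be any family of $M\ge1$ coalitions of size $k$. Equations (2) and (4), together with $|\Delta_Cv|\le2^{k-1}$, give

$$\sum_{C\in\mathcal F}\mathcal E_C\le4^{k-1}\int_0^1b_k(q)\min\left\{M,\frac{d^k}{k!\,s(q)^k}\right\}dq=M\,\Psi_k\!\left(\frac d{(k!\,M)^{1/k}}\right).\tag{21}$$

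If every member of $\mathcal F$ has $\sigma_C^2\ge\tau$, the left side is at least $M\tau$. Hence $d/(k!\,M)^{1/k}\ge\rho_k(\tau)$, which is Equation (8).

For sharpness, take $\rho\in(\rho_k(\tau),1)$ and apply Lemma B.2 with $\varepsilon=\Psi_k(\rho)-\tau$. The resulting game has

$$W_k(v,\tau)\ge\binom{|X|}k=(1-o(1))\frac{d^k}{k!\,\rho^k}.$$

Letting $\rho$ decrease to $\rho_k(\tau)$ proves Equation (9). □

### B.3 Proof of Theorem 4.2

*Proof of (a).* Equation (21), applied to all singletons, gives $V_1(v)\le n\Psi_1(d/n)$. By Equation (10), this is the first bound in Equation (11). The second follows from

$$\Psi_1(\rho)\le\rho\int_0^1\frac{dq}{s(q)}=\frac\pi2\rho.$$

For $n=\lfloor d/\rho\rfloor$ and any $\varepsilon>0$, Lemma B.2 gives games with $V_1(v)\ge(n-O(1))(\Psi_1(\rho)-\varepsilon)$. Thus the first bound is asymptotically attained, and $\liminf_dB_1(d)/d\ge\Psi_1(\rho)/\rho$. The last ratio tends to $\pi/2$ as $\rho\to0$. □

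*Proof of (b).* Theorem 3.1 gives $b_2(q)G_2(q)\le\min\{d^2/q,\ e^4d^4/32\}$. Integrating,

$$V_2(v)\le d^2\left(1+\ln\frac{e^4d^2}{32}\right)\le2d^2(1+\ln d).$$

For the lower bound, fix $\eta\in(0,1/5)$ and put

$$\theta_j=(1+\eta)^{-j},\qquad I_j=[\theta_{j+1},\theta_j],\qquad0\le j<J:=\left\lfloor\frac{(1-\eta)\ln d}{\ln(1+\eta)}\right\rfloor.$$

These intervals lie in $[d^{\eta-1},1]$. Let $X$ be a disjoint union of sets $X_j$ of sizes $m_j=\lfloor d/((1+3\eta)\theta_j)\rfloor$. Apply Proposition 3.2 on $X_j$ with $k=2$ and $q_*=\sin^2(\theta_j/2)$. Since $\sin\theta_j\le\theta_j$, the order is at most $\frac{1+2\eta}{1+3\eta}d$. On $I_j$ we have $q\ge\theta_{j+1}^2/\pi^2$, so $m_jq$ is at least a constant multiple of $d^\eta$, uniformly in $j$. Hence Equation (6) holds on every $I_j$ for large $d$.

Merge the games with $\delta=d^{\eta/2-1}$ and a sufficiently large $Y$. This adds $o(d)$ to the order, so the resulting game $v$ lies in $\mathcal G_d$ for large $d$. Equations (2) and (20) give

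$$V_2(v)\ge4(1-5\eta)^2\sum_{j<J}\binom{m_j}2\beta_2(I_j^\circ).$$

On $[0,1]$, the density of $\beta_2$ is $\cos^2(\theta/2)\sin\theta\ge\theta(1-\theta^2/2)$. On $I_j$ we have $\theta_j\le(1+\eta)\theta$. Therefore

$$V_2(v)\ge(1-o(1))\,\frac{2(1-5\eta)^2d^2}{(1+3\eta)^2(1+\eta)^2}\sum_{j<J}\int_{I_j^\circ}\left(\frac1\theta-\frac\theta2\right)d\theta.$$

Each core satisfies $\int_{I_j^\circ}d\theta/\theta\ge\ln(1+\eta)-4d^{-\eta/2}$, so the sum is at least $(1-\eta)\ln d-O(1)$. Letting $d\to\infty$ and then $\eta\to0$ gives $\liminf_dB_2(d)/(d^2\ln d)\ge2$. □

*Proof of (c).* Put $a=ed/k$. Theorem 3.1, with $k!\ge(k/e)^k$ and $(1-q)^{k/2-1}\le1$, gives

$$b_k(q)G_k(q)\le\frac k4\,a^{2k}\min\left\{1,\left(\frac4{a^2q}\right)^{k/2}\right\}.$$

The integral of the right side over $(0,\infty)$ is $\frac{k^2}{k-2}a^{2k-2}$, which proves the upper bound.

For the lower bound, let $\ell=\lfloor d/(k+1)\rfloor\ge1$ and $m=\ell^2$. Put $g(j)=\mathsf T_\ell(1-2j/m)$, where $\mathsf T_\ell$ is the Chebyshev polynomial. Then $|g|\le1$ on $[0,m]$ and $g(0)=1$. Also $g(1)=\cos(2\ell\arcsin(1/\ell))<0$, because the angle lies in $[2,\pi]$. On $n=(k+1)m$ players, divided into blocks $X_1,\dots,X_{k+1}$ of size $m$, define

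$$v(S)=\frac12+\frac12\prod_{i=1}^{k+1}g(|S\cap X_i|).$$

This game lies in $\mathcal G_d$. Let $C$ contain one player from each of the first $k$ blocks. For every $j\in X_{k+1}$,

$$\Delta_Cv(\emptyset)=\tfrac12(g(1)-1)^k,\qquad\Delta_Cv(\{j\})=\tfrac12\,g(1)(g(1)-1)^k.$$

These values differ by at least $1/2$. Under $p_C$, the empty context has probability $p_1=k/n$. The singletons of $X_{k+1}$ have total probability $p_2=mp_1/(n-1)\ge p_1/(k+1)$. Hence

$$\sigma_C^2\ge\frac14\cdot\frac{p_1p_2}{p_1+p_2}\ge\frac k{4(k+1)(k+2)m}.$$

Summing over the $m^k$ choices of $C$ proves Equation (12). □

## C PROOF FOR AVERAGES OF TREES

*Proof of Proposition 5.1.* Fix one tree, the explained instance and one background point. The resulting game is computed by a decision tree of depth at most $d$ on the membership indicators, and we may assume that no indicator is queried twice on a path. The game $v$ is an average of such games, and $V_k$ is convex. It therefore suffices to treat one of them.

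We use the standard induction on the root. Let $A_k(d)$ be the supremum of $\sum_{|C|=k}|\Delta_Cf(S\setminus C)|$ over all sets $S$ and all such trees $f$ with leaves in $[-1,1]$. Then $A_0(d)\le1$, and $A_k(0)=0$ for $k\ge1$.

Suppose the root queries player $j$ and has subtrees $f_0$ and $f_1$. The coalitions that omit $j$ involve only the subtree selected by $S$. The coalitions that contain $j$ satisfy $\Delta_Cf=\Delta_{C\setminus j}f_1-\Delta_{C\setminus j}f_0$. Thus

$$A_k(d)\le A_k(d-1)+2A_{k-1}(d-1),$$

and induction gives $A_k(d)\le2^k\binom dk$.

Apply this to $f=2v-1$. Since $|\Delta_Cf|\le2^k$, every $S$ satisfies

$$\sum_{|C|=k}\Delta_Cv(S\setminus C)^2\le4^{k-1}\binom dk.$$

Averaging over $S$ bounds $G_k(q)$ by the same quantity for every $q$. Equation (2) then gives the claim. □
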